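# SYNCHRONIZING EXTERNAL CONTROL VARIATES WITH BOUNDED LOOKAHEAD IN MARKOV PROCESS SIMULATION

Claude

*Autonomous unpublished manuscript*

An external control variate is only as good as the coupling behind it. We ask how good that coupling can be when neither process may be sampled more than $m$ steps ahead. For two finite, irreducible, aperiodic Markov chains whose costs have positive asymptotic variance, the least attainable fraction of the original variance is $[(\pi/36)^2(|\kappa|-|\kappa'|)^4+o(1)]m^{-2}$, where $\kappa,\kappa'$ are the long-run skewnesses of the costs. We also treat the light-tailed $GI/G/1$ queue with skewed increments in heavy traffic, controlled by its reflected Brownian approximation. There the variance bound of the approximating martingale estimator is attainable if and only if the lookahead is at least of order $(1-\rho)^{-1}$.

*Key words.* Variance reduction, Markov process, synchronization, Skorokhod embedding, heavy traffic.

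**Introduction.** A tractable approximation to a stochastic process can enter a simulation in two ways. It can be simulated alongside the process and used as an external control variate. Alternatively, as Henderson and Glynn (2002) proposed, it can supply a martingale for the original process. Their main argument against the external control is that two dissimilar processes are hard to *synchronize*, and their example is a queue and its diffusion limit. For that example they show that the martingale lowers the time average variance constant (TAVC) from order $(1-\rho)^{-4}$ to $O((1-\rho)^{-2})$.

This leaves half of the comparison unexamined. What would the best possible synchronization achieve?

The question needs a constraint. If whole paths may be coupled at once, strong approximation (Komlós et al. 1976) makes the difference between a random walk and a Brownian motion negligible. We therefore limit how far ahead of the current time a simulation may sample. Memory and computation are unrestricted.

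For a fixed pair of finite chains we find the exact asymptotics of the least TAVC with lookahead $m$ (Theorem 1). The order is $m^{-2}$ unless the skewnesses agree in magnitude. Apart from its skewness, the approximating chain has no influence on the constant. For the single-server queue with light tails and skewed increments, the least TAVC is of order $(1+m)^{-2}(1-\rho)^{-4}$, uniformly for $m$ up to a small multiple of $(1-\rho)^{-1}$ (Theorem 5). Hence the martingale beats *every* synchronization with lookahead $o((1-\rho)^{-1})$ by an unbounded factor, and lookahead of order $(1-\rho)^{-1}$ suffices to match its bound.

Couplings without lookahead have been studied as common random numbers (Glasserman and Yao 1992), as control variates (Goodman and Lin 2009, Garnier and Mertz 2019), and as bicausal transport plans (Moulos 2020). Our constraint is a form of the $\varepsilon$-bicausality of Bartl et al. (2025), who prove a Donsker theorem for such couplings. For independent summands, coupling consecutive block sums by quantiles gives a TAVC of $O(m^{-1})$, by Rio (2009). This is the best earlier bound that we know, and we know of no earlier lower bound on the TAVC over all couplings with a given lookahead. Spencer et al. (2014) study lookahead in the different setting of admission control.

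In §1 an example explains the constant. In §2 we define the problem and state the result for finite chains. The lower bound is proved in §3, and the coupling that attains it is built in §4. The queue is treated in §5, and §6 lists what remains open. Proofs not given in the text are in the appendix.

**1. A motivating example.** This section is informal and is not used in the proofs.

EXAMPLE 1. Let $Z$ be a standard Brownian motion, and let $T$ be the first time $t$ at which $t=1+sZ_t$. Then $Z_T$ has mean $0$, variance $1$ and third moment $\kappa=3s$. Repeating the construction gives a random walk with $S_n=Z(n+sS_n)$. The walk and the Brownian motion take the same values, but their clocks differ by a lag $\theta=sS_n$. This lag diffuses with variance $s^2$ per step, and lookahead $m$ requires it to stay in $[-m,m]$.

Brownian scaling lets us steer the lag. If the next piece of $Z$ is stretched by $\lambda$ in space and $\lambda^2$ in time, it remains Brownian. The lag gains drift $a=\lambda^2-1$, while the two paths separate with variance $(\lambda-1)^2\approx a^2/4$. The confining drift of least mean square is $-s^2\omega\tan\omega\theta$ with $\omega=\pi/(2m)$, which is the drift of the taboo process of Knight (1969). Its mean square is $s^4\omega^2$, so the variance per step is
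$$\frac{\pi^2s^4}{16m^2}=\Big(\frac{\pi\kappa^2}{36m}\Big)^2 .$$

Two things remain to be shown. Every synchronization, however it is built, contains such a lag. Also, every pair of finite chains can be made to behave like this example.

**2. Synchronization with bounded lookahead.** Throughout, $c$ and $C$ denote positive constants whose values may change.

DEFINITION 1. An *$m$-synchronization* of Markov processes $X$ and $Y$ is a joint construction of $X$, $Y$ and a filtration $(\mathcal F_k:k\ge0)$ such that, for every $k$:

(i) the paths of $X$ and $Y$ on $[0,k]$ are $\mathcal F_k$ measurable;

(ii) given $\mathcal F_k$ and its own path on $[0,k+m]$, each process continues from time $k+m$ according to its own transition law.

One may think of $\mathcal F_k$ as everything that has been sampled when both processes have been delivered up to time $k$. Step-by-step common random numbers, even if adaptively assigned, have $m=0$. We write $E_k=E(\cdot\,|\,\mathcal F_k)$.

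Let $X$ be a finite, irreducible, aperiodic chain with transition matrix $P$ and a fixed initial state. Let the cost $f$ have steady-state mean $\alpha$ and TAVC $\sigma^2>0$. If $(P-I)u=-(f-\alpha)$, then the martingale
$$S_n=\sigma^{-1}\sum_{k=1}^n[u(X_k)-Pu(X_{k-1})]$$
differs from $\sigma^{-1}\sum_{k<n}(f(X_k)-\alpha)$ by a bounded amount. Analytic perturbation of the Perron eigenvalue gives, uniformly in $n$, the initial state $x$, and $z$ in a complex disc about $0$,
$$\log E_xe^{zS_n}=n\psi(z)+O(1),\qquad \psi(z)=z^2/2+\kappa z^3/6+\cdots.\tag{1}$$
We call $\kappa$ the *long-run skewness*. The third central moment of the cumulative cost grows at rate $\kappa\sigma^3$. By (1),
$$E_xS_n^2=n+O(1),\qquad E_xS_n^3=\kappa n+O(1),\qquad E_xS_n^4=O(n^2).\tag{2}$$

Let $Y$ be a second such chain, on any finite state space, with cost $g$. Primes mark its quantities $\alpha',\sigma',S',\kappa'$. The external control estimator is
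$$\alpha_n(\beta)=\frac1n\sum_{k=0}^{n-1}\big[f(X_k)-\beta(g(Y_k)-\alpha')\big].$$
Let $v(m)$ be the infimum of $\limsup_n n\operatorname{Var}\alpha_n(\beta)$ over $\beta\in\mathbb R$ and all $m$-synchronizations. Our results hold equally with $\liminf$ in this definition.

THEOREM 1. *If $X$ and $Y$ are finite, irreducible and aperiodic, and $\sigma,\sigma'>0$, then*
$$\lim_{m\to\infty}m^2v(m)=\sigma^2\Big(\frac{\pi}{36}\Big)^2\big(|\kappa|-|\kappa'|\big)^4 .$$

The theorem follows from Propositions 2 and 4 below. Indeed, let $r_n$ be the correlation of $S_n$ and $S_n'$. Then $n\operatorname{Var}\alpha_n(\beta)\ge\sigma^2(1-r_n^2)-o(1)$ and $n^{-1}E(S_n\mp S_n')^2=2(1\mp r_n)+o(1)$. For the lower bound, apply Proposition 2 to both $g$ and $-g$. For the upper bound, choose the sign of $g$ so that $\kappa\kappa'\ge0$, and take $\beta=\sigma/\sigma'$.

REMARK 1. Independent tosses of a biased coin can have any skewness. As $m\to\infty$, a suitable coin is therefore a better external control than any fixed approximating chain with $|\kappa'|\neq|\kappa|$, however closely that chain resembles $X$.

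**3. A bound for every synchronization.** Put $s=|\kappa-\kappa'|/3$.

PROPOSITION 2. *For chains as in Theorem 1, uniformly over $m$-synchronizations as $m\to\infty$,*
$$\liminf_{n\to\infty}n^{-1}E(S_n-S_n')^2\ge\big(\pi^2s^4/16-o(1)\big)m^{-2}.$$

The proof identifies the lag of Example 1 in an arbitrary coupling, so we give it here. The lag is the difference between the amounts of variance that the two processes have yet to reveal.

PROOF OF PROPOSITION 2. We may assume $s>0$. Define
$$M_k=E_kS_{k+m},\qquad R_k=S_{k+m}-M_k,\qquad V_k=E_kR_k^2 .$$
By (ii), $M_k=E_kS_n$ for all $n\ge k+m$, so $M$ is a martingale.

Let $\ell=\lfloor m^{7/4}\rfloor$ and $h=\sqrt\ell/m$, so that $h\to0$. Fix $k$, and put $i=k+m$ and $j=i+\ell$. Norms are conditional on $\mathcal F_k$, and all error bounds below are deterministic. For $i\le a\le b$,
$$R_a=(1-E_a)(S_{a+m}-S_a),\qquad M_b-M_a=(E_b-E_a)(S_{b+m}-S_a).$$
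The increments on the right obey (2) given $\mathcal F_k$. Hence
$$\begin{aligned}&0\le E_kV_a\le m+C,&&\|R_a\|_4\le C\sqrt m,\\ &\|M_b-M_a\|_2^2\le b-a+m+C,&&\|M_b-M_a\|_4\le C\sqrt{b-a+m}.\end{aligned}\tag{3}$$
In particular, the scaled lag
$$\theta_k=E_k(V'_{k+m}-V_{k+m})/m$$
satisfies $|\theta_k|\le1+C/m$.

Let $\Delta=M_j-M_i$, $e=\|\Delta-\Delta'\|_2$ and $D=\theta_{k+\ell}-\theta_k$. Squaring and cubing the identity $\Delta+R_j=R_i+(S_{j+m}-S_{i+m})$, and using (ii), (2) and (3), gives
$$E_k[\Delta^2+V_j-V_i]=\ell+O(1),\qquad E_k[\Delta^3+3\Delta V_j]=\kappa\ell+O(m^{3/2}).$$
Subtract the same identities for $Y$. The first gives $mE_kD=E_k[\Delta^2-\Delta'^2]+O(1)$, so
$$|E_kD|\le(2+o(1))he+o(h^2).\tag{4}$$
The second gives
$$3E_k[\Delta(V_j-V_j')]=(\kappa-\kappa')\ell+O(m^{3/2}+\ell e).$$
Replacing $\Delta$ here by $M_{k+\ell}-M_i$ costs $O(m^{3/2})$. The variable $U=(M_{k+\ell}-M_i)/\sqrt\ell$ is $\mathcal F_{k+\ell}$ measurable, with $E_kU=0$, $\|U\|_2\le1+o(1)$ and $\|U\|_4\le C$. Therefore
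$$|E_k[UD]|\ge(s-Ce-o(1))h.\tag{5}$$
Thus (5) forces the lag to diffuse, while (4) puts a price on any drift that confines it.

Fix $0<\omega<\pi/2$ and let $\varphi(x)=-(s^2/2)\log\cos\omega x$. This function is smooth and strongly convex near $[-1,1]$, and $s^2\varphi''/2-\varphi'^2=s^4\omega^2/4$. We claim that
$$e^2+E_k\varphi(\theta_{k+\ell})-\varphi(\theta_k)\ge(s^4\omega^2/4-o(1))h^2.\tag{6}$$
Let $\Psi=\varphi(\theta_k+D)-\varphi(\theta_k)-\varphi'(\theta_k)D$, so that $\Psi\ge cD^2$. If $e\ge\sqrt h$, then (4) shows that the left side of (6) exceeds $h/2$, which suffices. Suppose $e<\sqrt h$. By (4),
$$e^2+\varphi'(\theta_k)E_kD\ge-(\varphi'(\theta_k)^2+o(1))h^2,$$
so we need only show that $E_k\Psi\ge(s^2\varphi''(\theta_k)/2-o(1))h^2$.

This is immediate if $E_kD^2>Kh^2$ for a large constant $K$. Otherwise the event $|D|>\sqrt h$ has conditional probability at most $Kh$, and by Hölder's inequality it contributes $o(h)$ to $E_k[UD]$. Then (5) and the Cauchy–Schwarz inequality give $E_k[D^2;|D|\le\sqrt h]\ge(s^2-o(1))h^2$. Taylor's formula completes the proof of (6).

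Now sum (6) over $k=0,\ell,2\ell,\dots$ and take expectations. The terms in $\varphi$ telescope and are bounded. The terms $Ee^2$ are second moments of disjoint increments of the martingale $M-M'$. Since $\|S_n-M_n\|_2$ and $\|S_n'-M_n'\|_2$ are bounded in $n$, the result follows on letting $\omega\uparrow\pi/2$. □

**4. A synchronization that attains the bound.** For any centered law with finite variance, Root (1969) gives a stopping time $T$ of a Brownian motion $Z$ such that $Z_T$ has that law and $ET=EZ_T^2$. It minimizes $ET^2$ among all such stopping times, including randomized ones (Rost 1976). Our next result says that, for a long block of a chain, Root's time is nearly the one in Example 1.

PROPOSITION 3. *For a chain as in Theorem 1, let $T$ be Root's time for the law of $S_b$ under $P_x$. Then $E(T-b-\kappa Z_T/3)^2=o(b)$ as $b\to\infty$.*

To generate a *block* of $b$ steps from state $x$, run $Z$ until time $T$. Then use a fresh uniform variable to draw $(X_1,\dots,X_b)$ from its conditional law given $S_b=Z_T$. Let $w$ solve $(P-I)w(x)=1-E_xS_1^2$. The *excess* of the block,
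$$\zeta=T-b+w(X_b)-w(x),$$
has mean zero. Given $\epsilon\in(0,1)$, Proposition 3 shows that for large $b$ and all $x$,
$$E(\zeta-\kappa Z_T/3)^2\le\epsilon^2ET.\tag{7}$$

Fix a block length $b'$ for which (7) holds for $Y$ and all block sums are nondegenerate. Generate the blocks of $Y$ from consecutive pieces of one Brownian motion $B$, and let $n(t)$ count the steps in blocks completed by time $t$. Let $H_t$ be the conditional expectation, at time $t$, of the total excess of these blocks and the block in progress. Then $H$ is a martingale. Put $\Gamma_t=t-H_t$ and $H^\circ=H-\kappa'B/3$.

Within a block $B$ stays in an interval of bounded length, so the time left in the block has bounded conditional moments. Hence there is a constant $C_0$ with
$$|\Gamma_t-n(t)|+|B_t-S'_{n(t)}|\le C_0,\qquad E(H^\circ_{\tau_2}-H^\circ_{\tau_1})^2\le\epsilon^2E(\tau_2-\tau_1)+C_0 .\tag{8}$$
The second bound holds for stopping times $\tau_1\le\tau_2$, conditionally on the past at $\tau_1$. To see this, advance both times to the ends of their blocks and apply (7) to the whole blocks in between.

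Choose $b$ to satisfy (7) for $X$ and to be a large multiple of $C_0\epsilon^{-2}+b'+\|w\|_\infty$. We build $X$ and $B$ together in rounds. Each round uses a fresh Brownian motion $Z$ to generate one block of $X$, and extends $B$ using the same $Z$. If $B$ is defined on $[0,t_j]$ after $j$ rounds, the *lag* is
$$\theta_j=\Gamma(t_j)-jb+w(X_{jb}).$$
Let $\omega=\pi/(2m)$. Fix a gain $\gamma>0$, and a margin $d$ equal to a fixed power of $m$ with exponent in $(0,1/2]$. The next round is of one of two kinds.

*Regular round* ($|\theta_j|\le m-d$). Set $\lambda^2=1-\gamma\omega\tan\omega\theta_j$. Extend $B$ by the increments $t\mapsto\lambda Z(t/\lambda^2)$ until $t=\lambda^2T$, stopping early if $\Gamma$ has risen by $\sqrt d$.

*Repair round* ($|\theta_j|>m-d$). If $\theta_j>0$, do not extend $B$. If $\theta_j<0$, extend $B$ by the increments of $Z$ until $\Gamma$ has risen by $2b$.

PROPOSITION 4. *For chains as in Theorem 1 and large $m$, this construction is an $m$-synchronization. If $0<r<1$, $d=m^{r/4}$ and $\gamma=(s+3\epsilon)^2$, then*
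$$\limsup_{n\to\infty}n^{-1}E(S_n-S_n')^2\le\frac{\pi^2(s+3\epsilon)^4+o(1)}{16(1-r)m^2}.$$

As $\epsilon$ and $r$ are arbitrary, this matches Proposition 2.

**5. The single-server queue and its diffusion approximation.** Theorem 1 holds the chains fixed. In heavy traffic the relevant lookahead is far shorter than the relaxation time, and a separate argument is needed.

We use the family of queues in Henderson and Glynn (2002, §8). Service times are distributed as $\overline V$ and interarrival times as $\overline U/\rho$, all independent, with $E\overline V=E\overline U$. Measure waiting times in units of the standard deviation of $\overline V-\overline U/\rho$. They then satisfy
$$W_0=0,\qquad W_k=[W_{k-1}+\xi_k-\delta]_+,$$
where the $\xi_k$ are i.i.d. with mean $0$ and variance $1$, and $\delta$ is of exact order $1-\rho$.

Let $Y$ be the reflection of $B_t-\delta t$ at zero, started at $0$. Its stationary mean is $1/(2\delta)$. Define $v(m,\rho)$ as in §2, using $m$-synchronizations of $W$ and $Y$ and the estimator
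$$\alpha_n(\beta)=\frac1n\sum_{k=0}^{n-1}W_k-\beta\Big(\frac1n\int_0^nY_t\,dt-\frac1{2\delta}\Big).$$

THEOREM 5. *Suppose that $\overline U$ and $\overline V$ have finite moment generating functions near zero, and that $E(\overline V-\overline U)^3\ne0$. There are $c,C>0$ such that, for all $\rho<1$ close enough to $1$ and all integers $0\le m\le c/(1-\rho)$,*
$$\frac{c}{(1+m)^2(1-\rho)^4}\le v(m,\rho)\le\frac{C}{(1+m)^2(1-\rho)^4}.$$
*Consequently, $v(m(\rho),\rho)=O((1-\rho)^{-2})$ if and only if $\liminf_{\rho\to1}(1-\rho)m(\rho)>0$.*

REMARK 2. The uncontrolled estimator has a TAVC of order $(1-\rho)^{-4}$ (Asmussen 1992). With bounded lookahead, no synchronization improves that order. The martingale estimator attains $O((1-\rho)^{-2})$ with no lookahead at all.

REMARK 3. The critical lookahead $(1-\rho)^{-1}$ is the order of the mean number of customers in a busy period. It is the square root of the relaxation time.

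REMARK 4. The upper bound does not use the third moment assumption. It embeds one customer at a time, and its steering rule depends on a single real number, the lag.

**6. Open issues.** When $|\kappa|=|\kappa'|$, Theorem 1 gives $v(m)=o(m^{-2})$ but not the rate. Likewise, the lower bound in Theorem 5 does not cover queues with $E(\overline V-\overline U)^3=0$, such as $M/M/1$. We have not identified the constant in Theorem 5. Finally, we have compared variances only. Charging for the simulation of $Y$ would count further against the external control.

**Appendix: Proofs.**

PROOF OF PROPOSITION 3. We begin with a quantile estimate. Lemma 2.3 of Saulis and Statulevičius (1991) gives the following. If a standardized variable $G$ has $k$th cumulant at most $k!/K^{k-2}$ in modulus for all $k\ge3$, with $K$ large, then
$$\Big|\log\frac{P(\pm G\ge x)}{P(N(0,1)\ge x)}\Big|\le\frac{C(1+x^3)}{K},\qquad0\le x\le cK .$$
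The normal hazard rate is at least $c(1+x)$. So the quantile of $G$ that corresponds to the normal quantile $z$ is within $C(1+z^2)/K$ of $z$ for $|z|\le cK$.

Now consider a centered variable with variance $b+O(1)$ whose log moment generating function is analytic and $O(b)$ on a fixed disc. Cauchy's estimates allow $K=c\sqrt b$. The range $|z|>cK$ has probability $O(e^{-cb})$. Hence the quantile coupling of such a variable with $N(0,b)$ has error bounded in $L^8$. By (1), this applies to $S_b$.

For every embedding of the law of $S_b$ with $ET=EZ_T^2$, we have $3E[TZ_T]=EZ_T^3$. Root's time therefore minimizes the quantity in the proposition. By the Dambis–Dubins–Schwarz theorem, it suffices to find a bounded continuous martingale, started at $0$, whose terminal value $S$ has this law and whose quadratic variation is close to $b+\kappa S/3$.

Fix $\epsilon\in(0,1/2)$, put $a=\kappa/(3(1-\epsilon))$, and define
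$$\tau=\inf\{t:t=(1-\epsilon)b+aZ_t\},\qquad G=Z(\tau+\epsilon b).$$
Stopping the exponential martingale gives
$$\log Ee^{zG}=b[(1-\epsilon)y^2+\epsilon z^2]/2,\qquad\text{where } z=y-ay^2/2 .$$
So $G$ has first three cumulants $0,b,\kappa b$, and the quantile estimate applies uniformly in $\epsilon$. Let $S$ be the nondecreasing function of $G$ that has the law of $S_b$, and put $R=S-G$. Then $\|R\|_8\le C$. Let $R_t=E(R\,|\,Z_u,u\le t)$.

We claim that $\|R_\tau\|_4\to0$. By interpolation it suffices to show that $ER_\tau^2\to0$. Put $\widehat G=G/\sqrt b$. The first three cumulants of $S$ and $G$ agree up to $O(1)$, so for fixed $t$,
$$O(1/b)=Ee^{itS/\sqrt b}-Ee^{it\widehat G}=itb^{-1/2}E[Re^{it\widehat G}]+O(1/b).$$
Thus the signed measures $E[R;\widehat G\in\cdot\,]$, which have bounded variation, have Fourier transforms tending to zero. Their integrals therefore tend to zero, uniformly over any bounded equi-Lipschitz family of functions with a common compact support.

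By the strong Markov property, $R_\tau$ is a function of $U=Z_\tau/\sqrt b$. With $p_\epsilon$ the $N(0,\epsilon)$ density,
$$ER_\tau^2=E[R\chi(\widehat G)],\qquad \chi(x)=E(R_\tau\,|\,\widehat G=x)=\frac{E[R_\tau p_\epsilon(x-U)]}{Ep_\epsilon(x-U)} .$$
On compact sets $\chi$ is bounded and Lipschitz, uniformly in $b$. Also,
$$E[|R\chi(\widehat G)|;|\widehat G|>K]\le\|R\|_4\|R\|_2P(|\widehat G|>K)^{1/4}\le CK^{-1/2}.$$
The claim follows.

The martingale $Z(t\wedge(\tau+\epsilon b))+R_t$ ends at $S$, and its quadratic variation is
$$b+aZ_\tau+2\langle Z,R\rangle_\infty+\langle R\rangle_\infty .$$
The Kunita–Watanabe inequality gives
$$|\langle Z,R\rangle_\infty|\le(\tau\langle R\rangle_\tau)^{1/2}+(\epsilon b\langle R\rangle_\infty)^{1/2}.$$
By the Burkholder–Davis–Gundy (BDG) inequalities and the claim, the right side has $L^2$ norm at most $o(\sqrt b)+C\sqrt{\epsilon b}$, and $\|\langle R\rangle_\infty\|_2\le C$. Finally, $\|aZ_\tau-\kappa S/3\|_2\le C\sqrt{\epsilon b}+C$. Let $b\to\infty$ and then $\epsilon\to0$. □

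PROOF OF PROPOSITION 4. *Lookahead.* Let $\mathcal H_j$ be generated by the Brownian motions and uniforms used in the first $j$ rounds. Every piece appended to $B$ is a fresh Brownian motion run to a stopping time. This remains true if all the uniforms of $Y$ are revealed in advance. Hence, after any bounded $(\mathcal H_j)$ stopping time $J$, the increments of $B$ and the unused uniforms of $Y$ are independent of each other and of $\mathcal H_J$, with their usual laws. It follows that $Y$ continues by its own transition law after step $n(t_J)+b'$, given $\mathcal H_J$ and its path to that step. The same holds for $X$ after step $Jb$.

By (8), $\Gamma$ has jumps of at most $b'+2C_0$ and never falls by more than $2C_0$. For large $m$, a regular round therefore changes $\theta$ by at most $2\sqrt d$, and a repair round reduces $|\theta|$ by an amount in $[b/2,2b]$. So the counts $jb$ and $n(t_j)$ differ by at most $m-d+3\sqrt d$, and each grows by at most $2\sqrt d$ per round. Let $J(k)$ be the first $j$ at which both counts are at least $k$. Both are then at most $k+m-b'$, and $\mathcal F_k=\mathcal H_{J(k)}$ satisfies Definition 1.

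*One round.* Expectations in this step are conditional on $\mathcal H_j$. In a regular round, $\lambda=1+O(1/d)$. Without early stopping,
$$\theta_{j+1}-\theta_j=(\lambda^2-1)T+\zeta-\kappa'\lambda Z_T/3-\big(H^\circ(t_{j+1})-H^\circ(t_j)\big).$$
This has mean $(\lambda^2-1)ET$. By (7) and (8), its $L^2$ norm is at most $(s+(1+\sqrt2)\epsilon+o(1))\sqrt{ET}$.

The time $T$ has moments of all orders, and each block of $Y$ lasts at least some fixed positive time with conditional probability at least $1/2$. So the largest rise of $\Gamma$ in time $\lambda^2T$ has bounded moments of all orders. Early stopping thus has probability $O(m^{-K})$ for every $K$, and changes the moments above by $O(m^{-K})$. With $s_1=s+3\epsilon$, we obtain
$$E(\theta_{j+1}-\theta_j)=(\lambda^2-1)ET+O(m^{-K}),\qquad E(\theta_{j+1}-\theta_j)^2\le(s_1^2-c)ET.\tag{A1}$$

For $r>0$ let $\Phi(\theta)=(\cos\omega\theta)^{-r}$, and write $z=\tan\omega\theta$. Then
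$$\Phi=(1+z^2)^{r/2},\qquad\Phi'=r\omega z\Phi,\qquad\Phi''=r\omega^2(1+(1+r)z^2)\Phi .$$
During a regular round $\Phi''$ changes by a factor $1+O(d^{-1/2})$. Taylor's formula and (A1) give, for large $m$,
$$E\Phi(\theta_{j+1})-\Phi(\theta_j)\le\tfrac r2\,\omega^2(ET)\,\Phi(\theta_j)\big[s_1^2-(2\gamma-(1+r)s_1^2)z_j^2\big]+m^{-3}.\tag{A2}$$
In a repair round,
$$\Phi(\theta_{j+1})-\Phi(\theta_j)\le-c\,\Phi(\theta_j)/d,\qquad\Phi(\theta_j)\ge c(m/d)^r.\tag{A3}$$

*Averaging.* Take $\gamma=s_1^2$, $r<1$ and $d=m^{r/4}$. The bracket in (A2) is $s_1^2(1-(1-r)z_j^2)$. Since $\Phi$ increases with $z^2$, we may replace $\Phi(\theta_j)$ in (A2) by its value where the bracket vanishes. The right side is thus at most
$$C_1\omega^2(ET)(1-(1-r)z_j^2)+m^{-3}$$
for a constant $C_1>0$. The decrease in (A3) is at least $cm^{r/2}$.

Take expectations and average over rounds. The long-run average of $ET$ is $b$, and $\Phi\ge0$. Hence the upper long-run average of $P(\text{repair})$ is $o(m^{-2})$, and that of $E[Tz_j^2;\text{regular}]$ is at most $b/(1-r)+o(1)$.

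The process $N_j=S_{jb}-B(t_j)$ is an $(\mathcal H_j)$ martingale whose increments have bounded conditional moments. In a regular round without early stopping, the increment is $(1-\lambda)Z_T$, and $(1-\lambda)^2=(1+o(1))\gamma^2\omega^2z_j^2/4$. Therefore
$$\limsup_j\frac{EN_j^2}{jb}\le\frac{\gamma^2\omega^2(1+o(1))}{4(1-r)} .$$
Since $S_n-S_n'-N_{\lfloor n/b\rfloor}$ is bounded in $n$, the proof is complete. □

PROOF OF THEOREM 5. We use Lemmas 6–8 below. Constants do not depend on $\rho$ or $m$, and $\delta$ is small. The $\xi_k$ have uniformly bounded moments of every order, and $\kappa=E\xi_1^3$ is bounded away from zero. Write
$$S_n=\sum_{k=1}^n\xi_k,\quad L_n=S_n-\delta n,\quad L'_t=B_t-\delta t,\quad A_n=\sum_{k<n}W_k\xi_{k+1},\quad A'_t=\int_0^tY\,dB .$$
Maximal inequalities on dyadic intervals give, for all $p$,
$$P(L_j\ge0\text{ for some }j\ge x)\le C_p(\delta^2x)^{-p},\qquad\|W_k\|_p+\|Y_t\|_p\le C_p/\delta.\tag{A4}$$

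Synchronizing $(W,Y)$ is equivalent to synchronizing $(S,B)$. Indeed, $Y$ determines $B$, and each $\xi_k$ can be drawn given $(W_{k-1},W_k)$ using an independent uniform that is added to $\mathcal F_k$. By Lemma 6,
$$\limsup_n\Big|\delta\sqrt{n\operatorname{Var}\alpha_n(\beta)}-n^{-1/2}\|A_n-\beta A_n'\|_2\Big|\le C.\tag{A5}$$
We show that the least value of $n^{-1/2}\|A_n-\beta A_n'\|_2$ is of order $1/(\delta m)$ when $m\ge1$ and $\delta m$ is small. The case $m=0$ and the last assertion of the theorem then follow, since $v$ is nonincreasing in $m$ and $\beta=0$ is always available.

*Upper bound.* For bounded $m$, take $\beta=0$. For large $m\le1/\delta$, take $\beta=1$ and use the construction of §4 for $S$ and $B$, with $b=1$, $w=0$ and $\Gamma_t=n(t)=t$. Thus $\theta_j=t_j-j$.

By BDG, Root's time for $\xi_1$ has uniformly bounded moments. So (A1)–(A3) hold with $s_1^2=1+\sup_\rho\operatorname{Var}T$. Choose $\gamma=5s_1^2$, $r=8$ and $d=\sqrt m$. The bracket in (A2) is $s_1^2(1-z_j^2)$, and $\Phi\cdot(1-z^2)\le C-\Phi$. In both kinds of round, therefore,
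$$E(\Phi(\theta_{j+1})\,|\,\mathcal H_j)\le(1-c\omega^2)\Phi(\theta_j)+C\omega^2 .$$
Hence $\sup_jE\Phi(\theta_j)\le C$. It follows that each round is a repair with probability $O(m^{-4})$, and that
$$\sup_j\|N_{j+1}-N_j\|_4\le C/m.\tag{A6}$$

For the pair $(Z,T)$ of round $j$, let $D_j=2\sup_{t\le T+2}|Z_t|+2(T+2)$. This dominates $|\xi_j-\delta|$, the duration $t_j-t_{j-1}$, and the displacement of $L'$ during the round. The pairs $(\xi_j,D_j)$ are i.i.d.

We have $L'(t_j)=L_j-Q_j$, where $Q_j=N_j+\delta\theta_j$. Suppose that $L$ attains its minimum over $[0,n]$ at $i$, and that $L'$ attains its minimum over $[0,t_n]$ in $[t_{i'},t_{i'+1}]$. With $G_n$ as in Lemma 7,
$$-(Q_n-Q_i)\le Y(t_n)-W_n\le G_n-(Q_n-Q_{i'}).$$
By time reversal, (A4), its Brownian analogue and $|t_j-j|\le m$,
$$P(n-\min(i,i')\ge k\delta^{-2})\le C_pk^{-p}.$$
By (A6) and BDG, the maximum of $|N_n-N_j|$ over $0\le n-j\le(k+1)\delta^{-2}$ has $L^4$ norm at most $C\sqrt{k+1}/(\delta m)$. Sum over $k$ using Hölder's inequality. Together with $\delta|\theta_j|\le1$ and Lemma 7, this gives
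$$\|Y(t_n)-W_n\|_2\le C/(\delta m).\tag{A7}$$

The martingale $A_j-A'(t_j)$ has increments
$$W_j(N_{j+1}-N_j)+\int_{t_j}^{t_{j+1}}(W_j-Y_t)\,dB_t .$$
The first term has $L^2$ norm at most $C/(\delta m)$, by (A4) and (A6). So does the second, by (A7), because $|Y_t-Y(t_j)|\le2D_{j+1}$ and $D_{j+1}$ is independent of $\mathcal H_j$. Since $\|A'(t_n)-A'_n\|_2$ is bounded in $n$, the upper bound follows.

*Lower bound.* Let $\eta$ be the reciprocal of a large integer. Constants below do not depend on $\eta$. Suppose that $m\ge1$, that $\delta m\le\eta^2$, and that some $m$-synchronization and some $\beta$ satisfy
$$\liminf_nn^{-1/2}\|A_n-\beta A_n'\|_2\le\eta^2/(\delta m).\tag{A8}$$
We derive a contradiction for small $\eta$. By (A5), this proves the lower bound once $\delta m$ is small enough.

Put $\ell=m^2/\eta^2$, so that $m=\eta\sqrt\ell$ and $\delta\sqrt\ell\le\eta$. We have $n^{-1}EA_n^2\to EW_\infty^2$ and $n^{-1}EA_n'^2\to1/(2\delta^2)$. Lemma 6 and (A8) therefore give
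$$\big||\beta|-1\big|\le C\eta/\sqrt\ell.\tag{A9}$$

Define the martingale $M_k=E_kA_{k+m}$, and put
$$R_k=A_{k+m}-M_k,\qquad\Delta=M_{k+\ell}-M_k,\qquad i=k+m,\qquad F=A_{i+\ell}-A_i .$$
Define their primed versions from $A'$. Let $J=[1,2]$ if $2\ell\delta\ge|\kappa|$, and $J=[5,6]$ otherwise.

By (A8) and orthogonality, there are arbitrarily large $k$ with $\|\Delta-\beta\Delta'\|_2\le2\eta/\delta$. For large $k$ we also have $P(\delta W_k\in J)\ge c$, because $\delta W_\infty$ converges to an exponential law (Kingman 1962). By Markov's inequality, (A4) and BDG, there is an event in $\mathcal F_k$ of positive probability on which $\delta W_k\in J$, $Y_k\le C/\delta$, and the following bounds hold for norms conditional on $\mathcal F_k$:
$$\begin{aligned}&\|\Delta-\beta\Delta'\|_2\le C\eta/\delta,&&\|F\|_4+\|F'\|_4\le C\sqrt\ell/\delta,\\ &\|W_i-W_k\|_4+\|Y_i-Y_k\|_4\le C\sqrt m,&&\|R_a\|_4+\|R_a'\|_4\le C\sqrt m/\delta\quad(a=k,k+\ell).\end{aligned}$$
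We work on this event. By (A9), $\|\Delta-(\operatorname{sgn}\beta)\Delta'\|_2\le C\eta/\delta$. Hence
$$|E_k\Delta^2-E_k\Delta'^2|\le C\eta\sqrt\ell\,\delta^{-2},\qquad|E_k\Delta^3-(\operatorname{sgn}\beta)E_k\Delta'^3|\le C\eta\ell\delta^{-3}.\tag{A10}$$

Let $q_p(x)$ and $a_p(x)$ be the $p$th moments of $A_\ell$ and $A_\ell'$ when $W$ and $Y$ start at $x$. Squaring and cubing $\Delta+R_{k+\ell}=R_k+F$, and using (ii), gives
$$\begin{aligned}E_k\Delta^2&=E_kq_2(W_i)+O(m\delta^{-2}),\\ E_k\Delta^3&=E_kq_3(W_i)+3E_k[R_kq_2(W_i)]+O(m\sqrt\ell\,\delta^{-3}).\end{aligned}$$
Waiting times are 1-Lipschitz in the initial state, so $|q_2(x)-q_2(y)|\le C\ell|x-y|(x+y+\sqrt\ell)$. Since $E_kR_k=0$, the term containing $R_k$ is $O(\ell m\delta^{-2})$. The same statements hold for $\Delta'$, $Y_i$ and $a_p$.

Put $x=E_kW_i$ and $y=E_kY_i$. Then $\delta x$ is within $C\eta$ of $J$, and $y\le C/\delta$. Apply Lemma 8(c), and then expand $a_p$ to second order about $x$ and $y$ using Lemma 8(a). All errors are within those of (A10), which becomes
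$$|a_2(x)-a_2(y)|\le C\eta\sqrt\ell\,\delta^{-2},\qquad|\kappa\ell x^3+a_3(x)-(\operatorname{sgn}\beta)a_3(y)|\le C\eta\ell\delta^{-3}.$$
The function $a_2$ is increasing, with slope at least $c\ell/\delta$ on $[1/(2\delta),\infty)$. The first inequality thus gives $|x-y|\le C\eta/(\delta\sqrt\ell)$. Lemma 8(a) then gives $|a_3(x)-a_3(y)|\le C\eta\ell\delta^{-3}$. By Lemma 8(b), the second inequality reduces to
$$\Big|\kappa+(1-\operatorname{sgn}\beta)\frac{3\ell}{x}(1+O(\eta))\Big|\le C\eta .$$
If $\beta>0$, the left side is $|\kappa|$. If $\beta<0$, the choice of $J$ makes $6\ell/x$ either at least $(3/2-C\eta)|\kappa|$ or at most $(3/5+C\eta)|\kappa|$. The left side is then at least $|\kappa|/3$. Both cases are impossible for small $\eta$. □

LEMMA 6. *In the setting of Theorem 5, $EW_\infty^2=1/(2\delta^2)+O(1/\delta)$, and*
$$\limsup_nn^{-1}\operatorname{Var}\Big(\delta\sum_{k<n}W_k-A_n\Big)\le C,\qquad\lim_nn^{-1}\operatorname{Var}\Big(\delta\int_0^nY_t\,dt-A_n'\Big)=0 .$$

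PROOF. The last statement follows from Itô's formula, $Y_n^2=2A_n'-2\delta\int_0^nY_t\,dt+n$.

Let $I_{k+1}=[W_k+\xi_{k+1}-\delta]_-$ be the idle time. In steady state $EI=\delta$, and the idle time in $n$ steps is at least $[W_0+L_n]_-$. Hence $n\delta\ge P(W_\infty\le x)(c\sqrt n-x)$. Taking $n$ to be a large multiple of $(1+x)^2$ gives $P(W_\infty\le x)\le C\delta(1+x)$. Consequently $EI^p\le C_p\delta$ in steady state.

Square and cube $W_{k+1}-I_{k+1}=W_k+\xi_{k+1}-\delta$, noting that $W_{k+1}I_{k+1}=0$. Stationary expectations give $2\delta EW_\infty=1+O(\delta)$ and $\delta EW_\infty^2=EW_\infty+O(1)$, which proves the first statement. Summing the squares gives the identity that underlies the estimator of Minh and Sorli (1983):
$$2\delta\sum_{k<n}W_k-2A_n=\sum_{k=1}^n(\xi_k-\delta)^2-\sum_{k=1}^nI_k^2-W_n^2 .$$

It remains to bound the variance of $\sum I_k^2$. Let $\tau$ be the first return time of $W$ to $0$, and let $\nu=O(\delta)$ be the stationary mean of $I^2$. The variance rate of this cumulative process is $E(I_\tau^2-\nu\tau)^2/E\tau$ (Smith 1955). The cycle formula gives $EI_\tau^p\le C_p\delta E\tau$. Wald's identity gives $E(\delta\tau-I_\tau)^2=E\tau$, so $\delta^2E\tau^2\le CE\tau$. The rate is therefore bounded. □

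LEMMA 7. *Let $(\xi_j,D_j)$ be i.i.d., with $\xi_j$ as in Theorem 5. Suppose that $D_j\ge|\xi_j-\delta|$ and that $D_j$ has uniformly bounded moments of every order. Then, for small $\delta$,*
$$G_n=\max_{0\le i<n}\Big[D_{i+1}-L_i+\min_{j\le n}L_j\Big]_+$$
*satisfies $\|G_n\|_p\le C_p$, uniformly in $n$ and $\delta$.*

PROOF. Define
$$\Sigma(r)=\sum_{i<n}P\Big(L_i-\min_{j\le i}L_j\le r\Big)\,P\Big(\min_{j\le n-1-i}L_j\ge-r\Big).$$
If the $i$th term in $G_n$ is positive, then $L_i$ is within $D_{i+1}$ of the earlier minimum, and the walk stays above $L_{i+1}-2D_{i+1}$ from time $i+1$ to time $n$. By independence, $EG_n^p\le E[D_1^p\,\Sigma(2D_1)]$. Since $\Sigma$ is nondecreasing, it suffices to show that $\Sigma(r)\le Cr^2$ for all integers $r$ above a fixed constant.

If $r>1/\delta$, a fourth moment bound gives
$$\Sigma(r)\le\sum_jP(L_j\ge-r)\le2r/\delta+C\delta^{-2}\le Cr^2 .$$

If $r\le1/\delta$, consider a walk of $n-1+2r^2$ steps. Let $\mathcal E_i$ be the event that:

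- its first $i$ steps satisfy the first condition in $\Sigma(r)$;
- it then falls by more than $r$ in $r^2$ steps, and rises by more than $r$ in the next $r^2$ steps;
- its remaining steps satisfy the second condition in $\Sigma(r)$.

By the Berry–Esseen theorem, the middle requirement has probability at least $c$. On $\mathcal E_i$ the first global minimum occurs between times $i$ and $i+2r^2$, so at most $2r^2$ of these events occur together. Thus $c\,\Sigma(r)\le2r^2$. □

LEMMA 8. *In the setting of Theorem 5, suppose that $\delta^2\ell\le1$, and write $\bar x=x+\sqrt\ell$ for $x\ge0$. Then:*

(a) $0\le\partial a_2\le C\ell\bar x$, $\ |\partial^2a_2|\le C\sqrt\ell\,\bar x$, $\ |\partial a_3|\le C\ell^{3/2}\bar x^2$ *and* $|\partial^2a_3|\le C\ell\bar x^2$. *Moreover,* $\partial a_2(x)\ge c\ell x$ *for* $x\ge2\sqrt\ell$.

(b) $a_3(x)=3\ell^2x^2+O(\ell^{5/2}\bar x)$.

(c) $q_2(x)=a_2(x)+O(\ell\bar x)$ *and* $q_3(x)=a_3(x)+\kappa\ell x^3+O(\ell^{3/2}\bar x^2)$.

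PROOF. (a) Write $a_2(t,x)=\int_0^tE_xY_r^2\,dr$. Itô's formula and the martingale representation of $Y_t^2$ give
$$a_3(x)=3\int_0^\ell E_x[A_t'Y_t^2]\,dt=3\int_0^\ell E_x[Y_r\,\partial_xa_2(\ell-r,Y_r)]\,dr.\tag{A11}$$
The derivative of $Y_r$ with respect to its initial state is the indicator that zero has not been hit. Let $\phi$ have a polynomially bounded derivative, and let $p_r$ be the $N(0,r)$ density. Then
$$\partial_xE_x\phi(Y_r)=\int_0^\infty\phi'(z)\,p_r(z-x+\delta r)(1-e^{-2xz/r})\,dz .$$
Differentiate once more. The factor $(2z/r)e^{-2xz/r}$ is at most $r^{-1/2}$ if $x\ge\sqrt r$, and at most $2(\sqrt r+|z-x|)/r$ otherwise. The Cauchy–Schwarz inequality gives, for $r\le\ell$,
$$|\partial_x^2E_x\phi(Y_r)|\le Cr^{-1/2}\Big(\int_0^\infty\phi'(z)^2p_r(z-x+\delta r)\,dz\Big)^{1/2}.$$
Taking $\phi(z)=z^2$ and integrating over $r$ proves the statements about $a_2$. The upper bounds hold for $a_2(t,\cdot)$ for all $t\le\ell$. Next take $\phi(z)=z\,\partial_za_2(\ell-r,z)$, for which $|\phi'(z)|\le C\sqrt\ell\,\bar z^2$. Then (A11) gives the statements about $a_3$.

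(b) Substitute $Y_t^2=x^2+2A_t'+t-2\delta\int_0^tY_r\,dr$, and use $\|Y_r-x\|_p\le C_p\sqrt\ell$. This gives
$$E_x[A_t'Y_t^2]=2a_2(t,x)-2\delta E_x\Big[A_t'\int_0^t(Y_r-x)\,dr\Big]=2x^2t+O(\ell^{3/2}\bar x).$$
Now apply the first equality in (A11).

(c) Embed the steps consecutively in $B$ by Root's times, so that $S_j=B(t_j)$, and start both $W$ and $Y$ at $x$. Let $D_j$ be $1$ plus the duration of the $j$th embedding plus the largest displacement of $B$ during it. For $j\le\ell$,
$$|Y(t_j)-W_j|\le G_j+2\delta\max_{i\le\ell}|t_i-i| ,$$
which is bounded in every $L^p$ by Lemma 7. BDG then gives $\|A_\ell-A'(t_\ell)\|_p\le C_p\sqrt\ell$. Both variables have $L^p$ norm $O(\bar x\sqrt\ell)$, so we may replace $A_\ell$ by $A'(t_\ell)$ within the stated errors.

In every $L^p$, the quantity $t_\ell-\ell$ is $O(\sqrt\ell)$. On $[0,\ell\vee t_\ell]$, the suprema of $|Y-x|$ and $|B|$ are $O(\sqrt\ell)$, and that of $|A'-xB|$ is $O(\ell)$. Since $Et_\ell=\ell$, Itô's formula gives
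$$EA'(t_\ell)^2-a_2(x)=E\int_\ell^{t_\ell}(Y_t^2-x^2)\,dt=O(\ell\bar x)$$
and
$$EA'(t_\ell)^3-a_3(x)=3E\int_\ell^{t_\ell}A_t'Y_t^2\,dt=3x^3E\int_\ell^{t_\ell}B_t\,dt+O(\ell^{3/2}\bar x^2).$$
Finally, $3E\int_\ell^{t_\ell}B_t\,dt=EB(t_\ell)^3=\kappa\ell$. □
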